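\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\bay}{\theta^{\mathrm{bay}}_t}
\newcommand{\fre}{\theta^{\mathrm{fre}}_t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof That Greedy Is Nearly Optimal\\ under Perturbed Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that never explores can fail badly, but it does well when its data is
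diverse. Raghavan, Slivkins, Vaughan and Wu (2018) proved a strong form of this
for linear contextual bandits with Gaussian-perturbed contexts: on every
instance, the batched greedy algorithm, Bayesian or frequentist, comes within
polylogarithmic factors of the Bayesian regret of every other algorithm. We give
a short, self-contained proof of their theorem. A one-dimensional computation
shows that the chosen context has bounded density in every direction, and a
single coupling then handles both greedy algorithms. The proof uses no matrix
concentration, no analysis of truncated Gaussians, and no error bound for least
squares. We also make explicit what the frequentist algorithm pays for its first
batch, a term that the original statement needs when batches are very long.
\end{abstract}

\section{Introduction}

A bandit algorithm learns only about the actions it takes, so it usually has to
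give some users an apparently inferior action in order to serve later users
better. The \emph{greedy algorithm} never does this, and in the worst case its
regret is linear in the time horizon $T$. In linear contextual bandits, however,
the bad instances are fragile. \citet{kannan} showed that adding a little
Gaussian noise to each context brings the regret of the greedy algorithm down to
$\tilde O(\sqrt T)$.

The main theorem of \citet{rsvw18} is a guarantee for each instance separately.
Suppose the noise has standard deviation $\rho$, and the greedy algorithm updates
its estimate once every $Y\ge\polylog(d,T)/\rho^2$ rounds, where $d$ is the
dimension. Then its Bayesian regret is at most $Y$ times that of any other
algorithm over $T/Y$ rounds, plus a small additive term. The estimate may be
either the posterior mean (BatchBayesGreedy) or the least squares solution
(BatchFreqGreedy).

\xhdr{Our results.}
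We prove this theorem from first principles, with explicit constants. The proof
consists of three short lemmas and one identity. It relies on two textbook
facts, about the maximum of Gaussians and the size of a net, both proved in the
appendix. We do not revisit the other results of \citet{rsvw18}, namely the
lower bounds on externalities and the regret bound for LinUCB.

\xhdr{Additional related work.}
The journal version \citep{rsvw23} keeps the original proof strategy. It allows
arbitrary priors for BatchBayesGreedy and perturbations correlated across
actions, and for BatchFreqGreedy it assumes that the prior covariance has
eigenvalues at least $\rho^{-4}/T$. Our proof covers arbitrary priors and
time-invariant correlations, and does not need the eigenvalue assumption.

\citet{sivakumar} bound the second moment of the chosen context from below in
every direction, and \citet{kimoh} derive data diversity from a local
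anti-concentration condition. Both papers prove regret rates rather than a
comparison with every algorithm. Our density bound is a relative of the
anti-concentration inequalities for Gaussian maxima \citep{nazarov,cck}, which
cover the direction that the greedy algorithm maximizes; our use of monotonicity
follows \citet{cck}. Passing from one direction to all directions with a net is
standard, and \citet{han} do so for batched bandits.

\xhdr{Detailed comparison with prior work.}
We keep the plan of \citet{rsvw18}: each batch is diverse, a diverse batch can
simulate a reward for the competing algorithm, and the two greedy estimates are
close. We also keep their formula for the simulated reward, an instance of the
comparison of linear normal experiments \citep{hansen}. The differences are as
follows.

First, their diversity analysis imports bounds on truncated Gaussians from
\citet{kannan}, and combines them with a tail bound for sums of geometric
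variables and a matrix concentration inequality. It needs two eigenvalue bounds,
one for a batch and one for the whole history. We use one bound, derived directly
from the density of the chosen context.

Second, they simulate the competitor conditionally on high-probability events
about the entire run, bound the regret conditional on a large perturbation in a
separate lemma, and introduce an auxiliary notion of prediction regret. We run
$Y$ copies of the competitor on the greedy algorithm's own contexts. Each copy
has exactly the right distribution, with no conditioning, and in each round we
compare two choices from the same set of actions.

Third, they express the gap between the two estimates through the least squares
solution, whose error must then be controlled by another lemma from
\citet{kannan}. We express it through the posterior mean, for which Jensen's
inequality suffices.

\section{Preliminaries}

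In \emph{linear contextual bandits}, a latent vector $\theta\in\R^d$ is drawn from
a prior with $\E\|\theta\|<\infty$. In each round $t=1,\dots,T$ the learner sees a
\emph{context tuple} $(x_{a,t}: a\in A_t)$ of vectors in $\R^d$, where
$\emptyset\ne A_t\subseteq\{1,\dots,K\}$. It picks an action, whose context we
denote $x_t$, and observes the reward $r_t=\theta^\top x_t+\eta_t$. The tuples are
i.i.d., the noise terms $\eta_t$ are $\N(0,1)$, and all of these are independent
of each other and of $\theta$. The \emph{Bayesian regret} is
\[
  \E\Big[\sum_{t=1}^T\theta^\top(x_t^*-x_t)\Big],
\]
where $x_t^*$ maximizes $\theta^\top x$ over the tuple of round $t$. We write
$h_t=((x_s,r_s):s\le t)$ for the history. Vector norms are Euclidean, logarithms
are natural, and $\varphi$ is the $\N(0,1)$ density.

\section{Greedy Algorithms with Perturbed Contexts}

\xhdr{Setting and notation.}
Under \emph{perturbed context generation}, $x_{a,t}=\mu_{a,t}+\eps_{a,t}$. The set
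$A_t$ and the means $\mu_{a,t}$ come from any fixed distribution with
$\|\mu_{a,t}\|\le1$. The perturbations $\eps_{a,t}\sim\N(0,\rho^2I)$ are drawn
independently, and $0<\rho\le1/\sqrt d$. We set
\[
  \delta=\frac1{dT^2},\qquad
  R=1+\sqrt{2\log(4KdT/\delta)},\qquad
  Y_0=\frac{400R^4}{\rho^2}.
\]
Thus $Y_0=\polylog(d,T)/\rho^2$ when $K\le T$. (The analysis of \citet{rsvw18}
assumes $T\ge4K$. Our bounds are valid for every $K$.)

\xhdr{The greedy algorithms.}
Rounds are grouped into consecutive batches of length $Y$, the last possibly
incomplete. Given round $t$, let $t_0$ be the number of rounds in earlier batches.
A \emph{batch-greedy-style} algorithm computes an estimate $\theta_t$ from
$h_{t_0}$ and picks the action that maximizes $\theta_t^\top x_{a,t}$. Ties go to
the smallest index; they have probability zero unless $\theta_t=0$.
BatchBayesGreedy uses $\bay=\E[\theta\mid h_{t_0}]$. BatchFreqGreedy uses any
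minimizer $\fre$ of $v\mapsto\sum_{s\le t_0}(v^\top x_s-r_s)^2$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Assume perturbed context generation and $Y\ge Y_0$. Let $\ALG$ be any bandit
algorithm, let $R_0(n)$ be its Bayesian regret over $\lceil n\rceil$ rounds of the
given instance, and let $\Delta=2R\,\E\|\theta\|/(dT)$.
\begin{itemize}
\item[(a)] The Bayesian regret of BatchBayesGreedy is at most
  $Y\cdot R_0(T/Y)+\Delta$.
\item[(b)] If the prior is $\N(\bar\theta,\Sigma)$ with $\Sigma$ invertible, the
  Bayesian regret of BatchFreqGreedy is at most
  \[
    Y\cdot R_0(T/Y)+\Delta+2Y_0(1+\log T)\sqrt{\tr\Sigma^{-1}}+2RY\|\bar\theta\|.
  \]
\end{itemize}
\end{theorem}

To compare with \citet[Section 4.1]{rsvw18}, let $\tilde O(\cdot)$ hide what it
hides there: logarithms, $\|\bar\theta\|$, and the extreme eigenvalues of
$\Sigma$. For a Gaussian prior,
$\E\|\theta\|\le\|\bar\theta\|+\sqrt{d\lambda_{\max}(\Sigma)}$ and
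$\tr\Sigma^{-1}\le d/\lambda_{\min}(\Sigma)$. So (a) is their bound
$Y R_0(T/Y)+\tilde O(1/T)$, and the first three terms of (b) are their bound
$Y R_0(T/Y)+\tilde O(\sqrt d/\rho^2)$.

The last term of (b) pays for the first batch, in which BatchFreqGreedy has no
data. It is also $\tilde O(\sqrt d/\rho^2)$ whenever $Y=\tilde O(\sqrt d/\rho^2)$.
This includes the range covered by the original proof, which uses
$t_0=\Omega(t)$ after the first $\tilde O(1/\rho^2)$ rounds and so presupposes
$Y=\tilde O(1/\rho^2)$. For arbitrary $Y$, the term disappears if $\bar\theta=0$ or
if the initial estimate is $\bar\theta$. The original statement omits the term for
all $Y\ge Y_0$, but in that generality it is needed.

\begin{remark}
Take $d=\rho=1$, two actions with zero means, a large $Y=T$, and one of the priors
$\N(\pm1,1)$. The choices of BatchFreqGreedy depend on neither $\theta$ nor the
prior, so under one of the two priors its expected total reward is at most $0$.
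Acting greedily on the prior mean earns $1/\sqrt\pi$ per round. Against this
competitor, the regret of BatchFreqGreedy is at least $Y R_0(T/Y)+Y/\sqrt\pi$.
\end{remark}

\subsection{Key Techniques}

The chosen context is not Gaussian, because it was selected for its high score.
However, along any line the selection is one-sided: the action wins once its
perturbation passes a threshold. Beyond a threshold, the Gaussian density is at
most the first absolute moment of that tail. Only one action wins, so these
moments add up to at most the expected maximum of $K$ Gaussians in absolute
value. Selection therefore inflates the density bound by only $O(\sqrt{\log K})$.

The quantity $Y\cdot R_0(T/Y)$ bounds the regret of $Y$ copies of $\ALG$ that take
turns serving the users. The copies need not be independent, so all their rewards
can be built from the greedy algorithm's data. They then know nothing about
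$\theta$ that the greedy algorithm does not, and cannot beat the choice made by
the posterior mean.

\section{Analysis: Greedy Algorithms with Perturbed Contexts}

Fix a batch-greedy-style algorithm with $Y\ge Y_0$. For a batch $B$, let $X_B$ be
the matrix with rows $(x_t:t\in B)$, let $Z_B=X_B^\top X_B$, and let
$r_B=X_B\theta+\eta_B$ be the vector of rewards. Let $M_t=\max_a\|x_{a,t}\|$. Since
$\rho\sqrt d\le1$, we have $M_t\le1+\max_a\|\eps_{a,t}/\rho\|_\infty$, so
Fact~\ref{fact:max} gives
\begin{equation}\label{eq:norms}
  \E[M_t]\le R,\qquad \Pr[M_t>R]\le\delta/(2T).
\end{equation}

\subsection{Data Diversity from a Density Bound}

\begin{lemma}\label{lem:density}
Fix $v\in\R^d$, and let $x$ be the context chosen greedily for $v$ from a fresh
tuple. For every unit vector $u$ and integrable $f:\R\to[0,\infty)$,
\[
  \E[f(u^\top x)]\le\frac R\rho\int f .
\]
\end{lemma}

\begin{proof}
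Drop the round index and condition on the action set and the means. We may assume
$u^\top v\ge0$, since otherwise we can negate $u$ and reflect $f$. Let
$z_a=u^\top\eps_a/\rho\sim\N(0,1)$, and let $I_a$ indicate that action $a$ is chosen.

Fix $a$. Condition on the other actions' perturbations and on the part of
$\eps_a$ orthogonal to $u$; these are independent of $z_a$. The score $v^\top x_a$
is nondecreasing in $z_a$ and the other scores are fixed, so almost surely
$I_a=\mathbf 1\{z_a>\tau\}$ for some $\tau\in[-\infty,\infty]$. For all $z>\tau$,
\[
  \varphi(z)=\int_z^\infty s\,\varphi(s)\,ds
  \le\int_\tau^\infty|s|\,\varphi(s)\,ds=\E[\,|z_a|\,I_a].
\]
Therefore
\[
  \E[f(u^\top x_a)\,I_a]=\int_\tau^\infty f(u^\top\mu_a+\rho z)\,\varphi(z)\,dz
  \le\frac{\E[\,|z_a|\,I_a]}\rho\int f .
\]
Average over the perturbations we conditioned on, and sum over $a$. Exactly one
action is chosen, so $\sum_a\E[\,|z_a|\,I_a]\le\E[\max_a|z_a|]\le R$ by
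Fact~\ref{fact:max}.
\end{proof}

Call a batch $B$ \emph{good} if it is complete, $M_t\le R$ for all $t\in B$, and
$Z_B\succeq(Y/Y_0)R^2I$.

\begin{lemma}\label{lem:good}
Given any $\theta$, all complete batches are good with probability at least
$1-\delta$.
\end{lemma}

\begin{proof}
Let $\gamma=Y_0^{-1/2}=\rho/(20R^2)$ and $b=2\gamma R=\rho/(10R)$. Fix a complete
batch $B$, and condition on $\theta$ and the earlier batches. This fixes the
estimates used in $B$, so the rows of $X_B$ are independent and
Lemma~\ref{lem:density} applies to each. Take $f(s)=e^{-s^2/b^2}$, which has
integral $b\sqrt\pi$. For a unit vector $u$, Markov's inequality gives
\[
  \Pr\big[\|X_Bu\|\le b\sqrt Y\big]
  \le e^Y\prod_{t\in B}\E[f(u^\top x_t)]
  \le(e\sqrt\pi/10)^Y\le2^{-Y}.
\]
Take a $\gamma$-net of the unit sphere from Fact~\ref{fact:net}. Since
$\log s\le s$, $\log\sqrt d\le R^2$ and $d\le\rho^{-2}$, the logarithm of its size
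is at most
\[
  d\log\frac3\gamma=d\log\sqrt d+d\log\frac{60R^2}{\rho\sqrt d}
  \le\frac{61R^2}{\rho^2}\le\frac Y6 .
\]
So $\|X_Bu\|>b\sqrt Y$ on the whole net, except with probability
$e^{Y/6}2^{-Y}\le e^{-Y/2}\le e^{-R^2/2}\le\delta/(2T)$.

Suppose this holds and $M_t\le R$ throughout $B$. Then $X_B$ has operator norm at
most $R\sqrt Y$, so every unit vector $u$ satisfies
$\|X_Bu\|\ge(b-\gamma R)\sqrt Y=R\sqrt{Y/Y_0}$, and $B$ is good. The lemma follows
from \eqref{eq:norms} and a union bound over batches and rounds.
\end{proof}

\subsection{Coupling with $Y$ Copies of the Competitor}

Let $G_t$ be the indicator that all batches before the one containing round $t$
are good.

\begin{lemma}\label{lem:coupling}
The Bayesian regret of the batch-greedy-style algorithm is at most
\[
  Y\cdot R_0(T/Y)+\Delta+2R\sum_{t=1}^T\E\big[G_t\,\|\theta_t-\bay\|\big].
\]
\end{lemma}

\begin{proof}
Alongside the greedy algorithm, run $Y$ copies of $\ALG$ with independent random
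seeds, showing copy $j$ the $j$-th context tuple of every batch. Let $y_t$ be the
context picked by the copy that acts in round $t$. When the batch $B\ni t$ ends,
give this copy the reward
\begin{equation}\label{eq:reward}
  r'_t=\theta^\top y_t+w_t^\top\eta_B+\sqrt{1-\|w_t\|^2}\;\xi_t,
  \qquad
  w_t=\begin{cases}X_BZ_B^{-1}y_t&\text{if $B$ is good,}\\
                   0&\text{otherwise,}\end{cases}
\end{equation}
where the $\xi_t$ are fresh $\N(0,1)$ variables. This is well defined, because
$\|w_t\|^2=y_t^\top Z_B^{-1}y_t\le Y_0/Y\le1$ in a good batch.

\emph{Each copy is a true run of $\ALG$.} Each tuple it sees is independent of
$\theta$, the seeds and the earlier batches. Condition on all of these and on the
tuples of $B$. This determines $y_t$. It also determines $X_B$, since the greedy
algorithm does not use the rewards of the current batch, and hence $w_t$. The
vector $(\eta_B,\xi_t)$ is still standard Gaussian, and $r'_t-\theta^\top y_t$ is its
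inner product with a unit vector, so it is $\N(0,1)$ as required. Each copy acts at
most $\lceil T/Y\rceil$ times, so
\begin{equation}\label{eq:copies}
  \E\Big[\sum_{t=1}^T\theta^\top(x_t^*-y_t)\Big]\le Y\cdot R_0(T/Y).
\end{equation}

\emph{After good batches, the copies have no extra information.} Let $\F_t$ be
generated by all tuples, all seeds, all $\xi_s$, and the greedy algorithm's rewards
$r_1,\dots,r_{t_0}$. Then $x_t$ and $G_t$ are $\F_t$-measurable. In a good batch
$B\ni s$ we have $X_B^\top w_s=y_s$, so \eqref{eq:reward} can be written without
$\theta$:
\[
  r'_s=w_s^\top r_B+\sqrt{1-\|w_s\|^2}\;\xi_s .
\]
By induction over batches, $G_ty_t$ is $\F_t$-measurable too. The tuples, seeds and
$\xi_s$ are independent of $\theta$. Given them, the likelihood of
$r_1,\dots,r_{t_0}$ is $\prod_{s\le t_0}\varphi(r_s-\theta^\top x_s)$, which depends
on the data only through $h_{t_0}$. By Bayes' rule, $\E[\theta\mid\F_t]=\bay$.

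\emph{Comparing the two choices.} Conditioning on $\F_t$ and then using the greedy
property $\theta_t^\top(y_t-x_t)\le0$, we get
\[
  \E\big[G_t\,\theta^\top(y_t-x_t)\big]
  =\E\big[G_t\,(\bay)^\top(y_t-x_t)\big]
  \le\E\big[G_t\,(\bay-\theta_t)^\top(y_t-x_t)\big].
\]
Since $\|y_t-x_t\|\le2M_t$, it follows that
\begin{align*}
  \E\big[\theta^\top(y_t-x_t)\big]
  &\le\E\Big[2M_t\Big(G_t\|\theta_t-\bay\|+(1-G_t)\|\theta\|\Big)\Big]\\
  &\le2R\,\E\big[G_t\|\theta_t-\bay\|\big]+2R\delta\,\E\|\theta\|.
\end{align*}
The last step uses \eqref{eq:norms}, Lemma~\ref{lem:good}, and the independence of
$M_t$ from $\theta$ and the earlier batches. Sum over $t$, note that
$2RT\delta\,\E\|\theta\|=\Delta$, and add \eqref{eq:copies}.
\end{proof}

\subsection{Finishing the Proof of Theorem~\ref{thm:main}}

\xhdr{Regret bound for BatchBayesGreedy.}
Here $\theta_t=\bay$, so the sum in Lemma~\ref{lem:coupling} is zero. This is
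part (a).

\xhdr{Regret bound for BatchFreqGreedy.}
Suppose $k\ge1$ batches precede the batch of round $t$. Let
$Z=\sum_{s\le t_0}x_sx_s^\top$ and $q=\sum_{s\le t_0}r_sx_s$. The least squares
estimate and the Gaussian posterior mean satisfy
\[
  Z\fre=q,\qquad (Z+\Sigma^{-1})\,\bay=q+\Sigma^{-1}\bar\theta .
\]
Subtracting,
\[
  Z(\fre-\bay)=\Sigma^{-1}(\bay-\bar\theta)
  =\E\big[\Sigma^{-1}(\theta-\bar\theta)\mid h_{t_0}\big].
\]
Since $\Sigma^{-1}(\theta-\bar\theta)\sim\N(0,\Sigma^{-1})$, Jensen's inequality
bounds the expected norm of the right-hand side by $\sqrt{\tr\Sigma^{-1}}$. If
$G_t=1$ then $Z\succeq k(Y/Y_0)R^2I$, so
\[
  2R\,\E\big[G_t\|\fre-\bay\|\big]\le\frac{2Y_0\sqrt{\tr\Sigma^{-1}}}{kYR}.
\]
Each $k\le T$ occurs in at most $Y$ rounds and $R\ge1$, so these terms add up to at
most $2Y_0(1+\log T)\sqrt{\tr\Sigma^{-1}}$.

In the first batch, $\bay=\bar\theta$ and $\fre$ is arbitrary. Scaling an estimate by
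$c>0$ does not change the algorithm, so we may apply Lemma~\ref{lem:coupling} with
$\theta_t=c\,\fre$ in this batch and let $c\to0$. The first batch then contributes
at most $2RY\|\bar\theta\|$. (If the initial estimate is $\bar\theta$, take $c=1$
and it contributes nothing.) This proves part (b). \qed

\begin{remark}[Minority regret]
Suppose each tuple carries a group label, and regret is counted only on minority
rounds, for both the greedy algorithm and $\ALG$. The labels are
$\F_t$-measurable, so we can multiply the round-$t$ terms in the proof of
Lemma~\ref{lem:coupling} by the minority indicator, and Theorem~\ref{thm:main}
holds unchanged. In particular, $\ALG$ may ignore the majority rounds. This
recovers the positive result of \citet{rsvw18} on group externalities, with the
same first-batch term for BatchFreqGreedy.
\end{remark}

\begin{remark}[Correlated perturbations]
\citet{rsvw23} allow $\eps_a=\sum_{S\ni a}\eps_S$, where $S$ ranges over a family
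of sets of actions and the $\eps_S\sim\N(0,\rho_S^2I)$ are independent. Suppose
that this structure is the same in all rounds, each $\eps_a$ has variance at most
$1/d$ per coordinate, and each $a$ lies in some $S$ with $\rho_S\ge\rho$. In
Lemma~\ref{lem:density}, take $z_a=u^\top\eps_S/\rho_S$ for that $S$. Increasing
$z_a$ raises all scores in $S$ equally and leaves the others fixed, so $I_a$ is
still a threshold function of $z_a$. Fact~\ref{fact:max} does not require
independence, so the rest of the proof is unchanged.
\end{remark}

\appendix
\section{Auxiliary Facts}

\begin{fact}\label{fact:max}
Let $g_1,\dots,g_n$ be $\N(0,1)$ variables, not necessarily independent, and let
$M=\max_i|g_i|$. Then $\Pr[M>s]\le2ne^{-s^2/2}$ for $s>0$, and
$\E[M]\le\sqrt{2\log(2n)}$.
\end{fact}

\begin{proof}
For $s>0$ we have $\E[e^{sM}]\le\sum_i\E[e^{sg_i}+e^{-sg_i}]=2ne^{s^2/2}$. Markov's
inequality gives the first claim. Jensen's inequality with $s=\sqrt{2\log(2n)}$
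gives the second.
\end{proof}

\begin{fact}\label{fact:net}
For $0<\gamma\le1$, there is a set of at most $(3/\gamma)^d$ unit vectors in $\R^d$
such that every unit vector is within distance $\gamma$ of one of them.
\end{fact}

\begin{proof}
Take a maximal set of unit vectors with pairwise distances greater than $\gamma$.
By maximality it has the covering property. The balls of radius $\gamma/2$ around
its points are disjoint and lie in a ball of radius $3/2$, so comparing volumes
bounds their number.
\end{proof}

\end{document}
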